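# The Limits of Linear Constraints in Combinatorial Market Making

Claude

*Autonomous unpublished manuscript*

A common way to run a combinatorial prediction market is to price small groups of securities separately and tie the groups together with linear constraints. We determine how much this can reduce the market maker's worst-case loss. We consider conjunctions of a fixed number $k\ge2$ of literals over $n$ events, and cost functions that maximize a separable concave objective over a polytope with at most $s$ variables and $s$ inequalities. Auxiliary variables are allowed. For $n^{2k}\le s\le 2^n$, the smallest loss at liquidity $B$ is $Bn^k/(\ln s)^{k-1}$, up to a factor polynomial in $\ln\ln s$. Independent markets with no linking constraints attain the upper bound.

The main step is an unconditional, nearly tight lower bound for any fixed linear relaxation evaluated on a random objective. It implies that such a relaxation needs $\exp(\Omega(n/\ln^6 n))$ inequalities to certify the ground-state energy of the Sherrington–Kirkpatrick model within a constant factor. The same bound holds for outer approximations of the set of density matrices in Gaussian width, improving Fawzi's bound of $\exp(\Omega(n^{1/3}))$.

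Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

General Terms: Economics, Theory

Additional Key Words and Phrases: Prediction market, market maker, independent markets, extended formulation, Grothendieck's inequality

## 1. INTRODUCTION

Suppose that a prediction market covers $n$ electoral races and lists a bet on every pair of them, such as "Democrats carry Ohio and Republicans carry Florida". A separate market for each pair is easy to run, but the operator must subsidize about $n^2$ markets. Hanson's [2003] logarithmic market scoring rule (LMSR) on the joint outcome offers the same liquidity for a subsidy of order $n$, because what traders reveal about one pair need not be bought again for the others. Its prices, however, are #P-hard to compute [Chen et al. 2008].

Dudík, Lahaie, and Pennock [2012] proposed a compromise: keep the small markets and connect them by linear constraints that all coherent prices satisfy. They pointed out the gap between the two loss bounds and named the enforcement of constraints as one way to narrow it. The design was later fielded in an election [Dudík et al. 2013], combined with integer programming [Kroer et al. 2016], and adapted to interval securities [Dudík et al. 2021]. Its scope seems large, since one can add constraints, introduce auxiliary variables, and replace entropy by other convex functions. How much of the gap can be closed in this way?

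We show that, for conjunctions of fixed width and designs of polynomial size, almost none of it can. Fix any $d$ sets of $k$ events and offer all conjunctions on each set with liquidity $B$. Independent markets then lose $O(Bd)$. We prove that every cost function built from univariate convex functions and a linear program of size $s$ has worst-case loss

$$\Omega\!\left(\frac{Bd}{(\ln s)^{k-1}(\ln\ln s)^{2k+2}}\right)$$

(Thm. 3.2). When all $k$-sets are listed and $n^{2k}\le s\le2^n$, this is tight up to the iterated logarithm. The matching design simply uses larger independent markets.

For pairs, the obstacle is specific to linear programming. Semidefinite methods from online learning [Hazan et al. 2012; Christiano 2014] give a polynomial-time cost function with loss $O(Bn)$. A linear design with that loss must have size $\exp(\Omega(n/\ln^6n))$.

We also give a simpler theorem for the original setting, in which every variable is a tradable event with an entropy term (Thm. 3.1). There the bound depends only on the number of securities. It holds for arbitrarily many constraints, so no separation oracle improves it. Both theorems concern worst-case loss, and neither contradicts the gains in forecast accuracy that Dudík et al. observed.

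The hardness results of Chen et al. [2008] and Hossain et al. [2024] concern the evaluation of specified pricing rules. Recent designs for parlay markets obtain quadratic loss under assumptions on the order flow [Rana et al. 2026; Moshrefi et al. 2026], and Rana et al. give a quadratic lower bound within their own model. Our main bound covers a general class of pricing rules, allows arbitrage, and needs no complexity assumption.

The proof reduces to a question about extended formulations [Yannakakis 1991]. A market maker with small loss yields a small linear program that contains all realizable prices and has a small value on a *random* objective. Lower bounds for linear programs are known for exact descriptions [Fiorini et al. 2015] and for worst-case approximation [Braun et al. 2012; Braverman and Moitra 2013; Chan et al. 2013; Kothari et al. 2017]. These use specially constructed objectives. Brown-Cohen and Raghavendra [2020] treat the refutation of sparse random constraint satisfaction problems.

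The closest result that we know is due to Fawzi [2021]. He used hypercontractivity to show that a polytope containing the density matrices, with at most twice their Gaussian width, needs $\exp(\Omega(n^{1/3}))$ inequalities. We obtain the nearly optimal exponent, along with the tradeoff between size and accuracy for every fixed $k$ (Thm. 3.3).

As in several of these works, we construct a signed measure that is almost nonnegative on every combinatorial rectangle. It imitates a planted solution, in the spirit of pseudo-calibration [Barak et al. 2016]. The new ingredient is the proof of nonnegativity. We generate the objective and the outcome by two Gaussian random walks and correlate them slightly at each step. Krivine's [1979] proof of Grothendieck's inequality rewrites each signed step, exactly, as a positive mixture of products. A dimension-free estimate for tilted random walks shows that this rewriting can be repeated at every step.

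## 2. PRELIMINARIES

Throughout, $k\ge2$ is fixed. Constants $c,c'>0$ and those hidden in asymptotic notation depend only on $k$, and may change between occurrences. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

### 2.1. Cost-based market making

The outcome space is $\Omega=\{\pm1\}^n$, and $\phi(\omega)$ is the vector of security payoffs. A market maker with convex cost function $C$ starts in state $0$. In state $\theta$ it charges $C(\theta+w)-C(\theta)$ for the bundle $w$. Its worst-case *loss* is

$$L=\sup_{\theta,\omega}\,[\theta\cdot\phi(\omega)-C(\theta)+C(0)].$$

We study cost functions of the form

$$C(\theta)=\max_{y\in Q}\,[\theta\cdot\Pi y-R(y)],\tag{1}$$

where $Q$ is compact and convex, $\Pi$ is linear, and $R$ is a closed convex function that is finite somewhere on $Q$. By convex conjugacy, as in Abernethy et al. [2013],

$$L=\max_{\omega}\,\min\{R(y):y\in Q,\ \Pi y=\phi(\omega)\}-\min_QR.\tag{2}$$

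Let $\mathcal S$ be a family of $d\ge1$ subsets of $\{1,\dots,n\}$, each of size $k$. For each $S\in\mathcal S$ the market offers the $2^k$ conjunctions that specify $\omega$ on $S$. Each is offered as a fixed bundle, for instance a single security. Other securities may also be present.

The market has *liquidity $B$* if, for each of these bundles $w$, every state $\theta$, and every real $\delta$,

$$C(\theta+\delta w)+C(\theta-\delta w)-2C(\theta)\le\frac{\delta^2}{4B}.$$

The left-hand side is the difference between the cost of buying $\delta$ shares and the proceeds from selling them. LMSR with parameter $B$ has liquidity $B$, since its second derivative at price $p$ is $p(1-p)/B$. Some such normalization is needed, because an illiquid market can have arbitrarily small loss.

Write $x^S=\prod_{i\in S}x_i$ and $\chi(x)=(x^S)_{S\in\mathcal S}$. A signed sum of the $2^k$ conjunctions on $S$ is a *parity bundle* $w_S$ with payoff $\omega^S$. It is an average of vectors $\pm2^kw$, where $w$ is a conjunction bundle. Convexity therefore gives

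$$C(\theta+\delta w_S)+C(\theta-\delta w_S)-2C(\theta)\le\delta^2/B',\qquad B'=B/4^{k-1}.\tag{3}$$

### 2.2. Two reference designs

*Independent markets on blocks.* Let $n^{2k}\le s\le2^n$ and $\ell=\lfloor(\log_2s)/2k\rfloor$. Split the events into $b=\lceil n/\ell\rceil$ blocks of size at most $\ell$. For each $k$-tuple of blocks, run a separate LMSR with parameter $B$ and uniform initial prices on their joint outcomes. Assign each $S$, with all its conjunctions, to one market that contains it.

The markets have at most $b^k2^{k\ell}\le s$ outcomes in total. The liquidity is $B$, and the loss is at most

$$b^kBk\ell\ln2=O\big(Bn^k/(\ln s)^{k-1}\big).\tag{4}$$

*A semidefinite market for pairs.* The following is Christiano's [2014] log-determinant regularizer, written as a cost function. Let $X$ range over positive semidefinite matrices with unit diagonal, indexed by $0,\dots,n$. Price the conjunction $\{\omega_u=\alpha,\ \omega_v=\beta\}$ at $(1+\alpha X_{0u}+\beta X_{0v}+\alpha\beta X_{uv})/4$, and require these prices to be nonnegative. Take $R(X)=-9B\ln\det(I+X)$. Since $1\le\det(I+X)\le2^{n+1}$, the loss is at most $9B(n+1)\ln2$.

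To check the liquidity, put $N=I+X$ and $\tau=|N^{-1/2}\Delta N^{-1/2}|$ for a direction $\Delta$. The second derivative of $R$ along $\Delta$ is $9B\tau^2$. Each entry of $\Delta$ has magnitude at most $2\tau$, so each price has derivative at most $3\tau/2$ in magnitude. If one price differs by $t$ between $X$ and $X'$, it follows that $R(X)+R(X')-2R(\frac{X+X'}2)\ge Bt^2$. The second difference of $C$ is thus at most $\max_t(\delta t-Bt^2)=\delta^2/4B$.

### 2.3. Hypercontractivity

For $x\in\mathbb R^N$, let $\chi_\ell(x)$ list all multilinear monomials of degree $\ell$, with $\chi_0=1$. We use the standard level-$\ell$ inequality in a vector-valued form.

LEMMA 2.1. *Let $\xi$ be uniform on $\{\pm1\}^N$ or standard Gaussian in $\mathbb R^N$. Let $F$ take values in a Euclidean space, with $\mathbb E|F(\xi)|\le1$ and $|F|\le e^\lambda$ for some $\lambda\ge1$. Then*

$$|\mathbb E[F(\xi)\otimes\chi_\ell(\xi)]|\le e\,\lambda^{\ell/2}.$$

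PROOF. Let $U$ be the noise operator with correlation $\lambda^{-1/2}$. The hypercontractive inequality states that $\|Uf\|_2\le\|f\|_{1+1/\lambda}$ for real-valued $f$, on either space [O'Donnell 2014, Chs. 9–11]. The entries of $\chi_\ell$ are orthonormal eigenfunctions of $U$ with eigenvalue $\lambda^{-\ell/2}$. By Bessel's inequality and the pointwise bound $|UF|\le U|F|$,

$$\lambda^{-\ell/2}\,|\mathbb E[F\otimes\chi_\ell]|\le\big\|U|F|\big\|_2\le\big(\mathbb E|F|^{1+1/\lambda}\big)^{\lambda/(\lambda+1)}\le e.\qquad\square$$

## 3. MARKET MAKING WITH LINEAR CONSTRAINTS

We treat two models. The first restricts the form of the small markets and allows any constraints. The second allows arbitrary auxiliary variables and univariate convex functions, and counts the constraints.

### 3.1. Sums of LMSR markets

Suppose that the securities are the indicators of nonempty events $E_1,\dots,E_m\subseteq\Omega$, all of them tradable. Call the cost function in Eq. (1) *entropic* if $\Pi$ is the identity, $Q\subseteq[0,1]^m$ contains every $\phi(\omega)$, and

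$$R(\mu)=\sum_{i=1}^mB_i\,\mu_i\ln\mu_i+(\text{a linear function}),\qquad B_i\ge0.$$

If $Q$ is a product of simplices, this is a sum of LMSR markets with arbitrary parameters and initial prices. Intersecting $Q$ with valid constraints gives the extended cost of Dudík et al. [2012], minimized over the market maker's own arbitrage trades. Taking $Q$ to be the convex hull of the payoff vectors removes all arbitrage.

THEOREM 3.1. *An entropic cost function with $m$ securities and liquidity $B$ has loss at least $cBd/(\ln4m)^{k-1}$, regardless of $Q$.*

PROOF. Let $\omega$ be uniform and $\pi_i=\mathbb P[E_i]$. By Eq. (2),

$$L\ge\mathbb E\,R(\phi(\omega))-R(\pi)=\sum_iB_i\pi_i\ln(1/\pi_i).\tag{5}$$

Let $\mu^+,\mu^-\in Q$ have midpoint $\pi$. Add the inequalities $R(\mu^\pm)\ge(\theta\pm\delta w_S)\cdot\mu^\pm-C(\theta\pm\delta w_S)$, apply Eq. (3), and optimize over $\theta$ and $\delta$. This gives

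$$R(\mu^+)+R(\mu^-)-2R(\pi)\ge\tfrac{B'}4\big(w_S\cdot(\mu^+-\mu^-)\big)^2.\tag{6}$$

Call $E_i$ *rare* if $\pi_i<1/(4m)$, and let $G$ be the event that no rare event occurs. Then $\mathbb P[G]\ge3/4$. Put $\gamma_S=\mathbb E[\omega^S\mid G]$, so that $\sum_S\gamma_S^2\le1/3$ by Parseval's identity. The function $\psi_S=\mathbf 1_G(\omega^S-\gamma_S)$ has mean zero, and

$$\mathbb E[\psi_S\,\omega^S]=\mathbb P[G]\,(1-\gamma_S^2)\ge1/2.$$

For an event $E$, let $\tau(E)=(\mathbb E[\mathbf 1_E\psi_S])_{S\in\mathcal S}$. Apply Eq. (6) to the realizable prices $\mu^\pm=\mathbb E[(1\pm\varepsilon\psi_S)\phi(\omega)]$. Dividing by $\varepsilon^2$, letting $\varepsilon\to0$, and summing over $S$ yields

$$\sum_iB_i\,|\tau(E_i)|^2/\pi_i\ge B'd/4.\tag{7}$$

If $E$ has probability $p\in(0,1/2]$, then Lemma 2.1 with $F=\mathbf 1_{E\cap G}/p$ and $\lambda=2\ln(1/p)$ gives

$$|\tau(E)|^2\le p^2(e\lambda^{k/2}+1)^2\le c'p^2\ln^k(1/p).$$

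If $p>1/2$, then $\tau(E)=-\tau(E^c)$, so $|\tau(E)|^2\le c'(1-p)\le c'\ln(1/p)$. Rare events have $\tau=0$. In all cases,

$$|\tau(E_i)|^2/\pi_i\le c'(\ln4m)^{k-1}\,\pi_i\ln(1/\pi_i).$$

The theorem follows from Eqs. (5) and (7). □

When $\mathcal S$ contains all $k$-sets and $n^{2k}\le m\le2^n$, Eq. (4) matches this bound up to a constant factor.

### 3.2. Market makers defined by linear programs

The preceding proof examines the market near the uniform distribution, where inequality constraints have no effect. A designer could avoid that argument by using hidden variables that do not correspond to events, or convex functions other than entropy.

Call the cost function in Eq. (1) *linearly constrained of size $s$* if

— $Q\subseteq\mathbb R^m$, with $m\le s$, is a polytope defined by linear equations and at most $s$ linear inequalities, and

— $R(y)=\sum_{j=1}^m\rho_j(y_j)$ for closed convex functions $\rho_j:\mathbb R\to(-\infty,\infty]$.

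The coefficients and the functions $\rho_j$ are arbitrary and need not be efficiently computable. The class contains sums of LMSR or quadratic markets with linear constraints, with or without additional variables from a linear programming hierarchy. An exponentially large family of constraints counts only as much as its smallest description with auxiliary variables.

THEOREM 3.2. *Let $s\ge16$. A linearly constrained cost function of size $s$ and liquidity $B$ has loss at least*

$$\frac{c\,Bd}{(\ln s)^{k-1}(\ln\ln s)^{2k+2}}.$$

*If $\mathcal S$ contains all $k$-sets and $n^{2k}\le s\le2^n$, independent markets of size $s$ achieve loss $O(Bd/(\ln s)^{k-1})$.*

We derive this from a statement about polyhedra. A set has a *lift of size $s$* if it is a linear image of a polyhedron defined by equations and at most $s$ inequalities. Write $h_K(\theta)=\sup_{\mu\in K}\theta\cdot\mu$.

THEOREM 3.3. *Let $K\subseteq\mathbb R^d$ contain $\chi(\omega)$ for all $\omega\in\Omega$ and have a lift of size $s\ge\max\{d,16\}$. Let $\sigma$ be uniform on $\{\pm1\}^d$. For every fixed $\theta^0\in[-1,1]^d$,*

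$$\mathbb E\,h_K(\theta^0+\sigma)\ge\frac{c\,d}{(\ln s)^{(k-1)/2}(\ln\ln s)^{k+1}}.$$

We prove Thm. 3.3 in Sec. 4.

PROOF OF THM. 3.2. The upper bound is Eq. (4). For the lower bound, let $L>0$ be a finite upper bound on the loss. Shift $R$ so that $\min_QR=0$, and hence $C(0)=0$. Let $Y=\{y\in Q:R(y)\le L\}$. By Eq. (2), $\Pi Y$ contains every payoff vector. The vectors $\chi(\omega)$ span $\mathbb R^d$, so $s\ge m\ge d$.

We first approximate $Y$ by a polytope. Let $[l_j,u_j]$ be the range of $y_j$ on $Y$. Along a segment between two points of $Y$, the function $R$ lies at most $L$ below its chord, since $0\le R\le L$ there. This gap is a sum of nonnegative gaps, one for each coordinate. Choosing endpoints that attain $l_j$ and $u_j$ shows that $\rho_j$ lies at most $L$ below its own chord on $[l_j,u_j]$.

The gap between that chord and $\rho_j$ is continuous and concave, with values in $[0,L]$. We can therefore cut $[l_j,u_j]$ into at most $2m$ intervals, on each of which the gap varies by at most $L/m$. Linear interpolation at the cut points gives a convex function $\tilde\rho_j$ with $\rho_j\le\tilde\rho_j\le\rho_j+L/m$. Define

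$$Y'=\Big\{y\in Q:\ l\le y\le u,\ \ \sum_j\tilde\rho_j(y_j)\le2L\Big\}.$$

Then $Y\subseteq Y'$, and $R\le2L$ on $Y'$. Using one epigraph variable for each $\tilde\rho_j$, the set $Y'$ has a lift of size $s+2m+2m^2+1\le3s^2$. So does

$$K=\{(w_S\cdot\Pi y)_{S\in\mathcal S}:y\in Y'\},$$

which contains every $\chi(\omega)$.

For $t>0$, Eq. (1) gives $t\,h_K(\sigma)\le C(t\sum_S\sigma_Sw_S)+2L$. Averaging over one sign at a time and using Eq. (3), we get $\mathbb E\,C(t\sum_S\sigma_Sw_S)\le dt^2/(2B')$. Hence

$$\mathbb E\,h_K(\sigma)\le\min_{t>0}\Big(\frac{dt}{2B'}+\frac{2L}t\Big)=2\sqrt{Ld/B'}.$$

Comparing this with Thm. 3.3 for $\theta^0=0$ proves the bound. □

## 4. WIDTH OF LINEAR RELAXATIONS

In this section we prove Thm. 3.3. We begin with an estimate for random walks, use it to construct a signed expectation that is nonnegative on products, and then apply linear programming duality. Fix an integer $J\ge1$, to be chosen at the end, and set

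$$T=2^J,\qquad\Lambda=5(J+1),\qquad\kappa=\frac1{8\Lambda^{k+1}}.$$

### 4.1. Tilted random walks

Reweighting a walk by a bounded factor at each of $T$ steps can change its law by a factor exponential in $T$. The next lemma shows that the first step is affected far less, provided that each factor depends only on the current position. A related logarithmic effect is known for the velocities of action-minimizing paths in bounded potentials [Khanin et al. 2005].

LEMMA 4.1. *Let $W_1,\dots,W_T$ be the partial sums of independent standard Gaussian vectors in $\mathbb R^N$. Let*

$$Z=G(W_T)\prod_{i=1}^{T-1}m_i(W_i),$$

*where $G$ and the $m_i$ are measurable, $e^{-T}\le G\le1$, and $1/2\le m_i\le3/2$. Then, for every $\ell\ge1$,*

$$|\mathbb E[Z\,\chi_\ell(W_1)]|\le\Lambda^\ell\,\mathbb EZ.$$

PROOF. Let $\mathbb E'$ denote expectation under the tilted law with density $Z/\mathbb EZ$.

*Decomposition by scale.* Define

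$$\xi_j=\frac{2W_{2^{j-1}}-W_{2^j}}{2^{j/2}}\quad(1\le j\le J),\qquad\xi_{J+1}=\frac{W_T}{\sqrt T}.$$

Under the original law these are independent standard Gaussian vectors. Telescoping gives

$$W_1=\sum_{j=1}^{J+1}\alpha_j\xi_j,\qquad\alpha_j=2^{-\min\{j,J\}/2}.$$

For $j\le J$, the vectors $\xi_{j+1},\dots,\xi_{J+1}$ carry the same information as $W_{2^j},W_{2^{j+1}},\dots,W_T$.

*Conditional densities.* Let $p_j$ be the tilted conditional density of $\xi_j$ given $\xi_{j+1},\dots,\xi_{J+1}$, relative to the standard Gaussian measure. For $j\le J$, put $Z_j=\prod_{i<2^j}m_i(W_i)$. The remaining factor $Z/Z_j$ depends only on the walk from time $2^j$ onward. By the Markov property it cancels from the conditional density, so

$$p_j=\frac{\mathbb E[Z_j\mid\xi_j,W_{2^j}]}{\mathbb E[Z_j\mid W_{2^j}]}\le3^{2^j}.$$

Also $p_{J+1}\le\sup Z/\inf Z\le(3e)^T$. Thus, for every $j$,

$$p_j\le e^{\lambda_j},\qquad\lambda_j=3/\alpha_j^2.$$

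*Mixed moments.* We claim that, for nonnegative integers $\ell_1,\dots,\ell_{J+1}$,

$$\Big|\mathbb E'\bigotimes_j\chi_{\ell_j}(\xi_j)\Big|\le\prod_{j:\ \ell_j>0}e\,\lambda_j^{\ell_j/2}.\tag{8}$$

Let $V_0=1$ and $V_j=\mathbb E'[\bigotimes_{i\le j}\chi_{\ell_i}(\xi_i)\mid\xi_{j+1},\dots,\xi_{J+1}]$. With the conditioning variables fixed, $V_j$ is the standard Gaussian integral of $p_jV_{j-1}\otimes\chi_{\ell_j}(\xi_j)$ over $\xi_j$.

Suppose that $|V_{j-1}|\le A$ everywhere. If $\ell_j=0$, then $|V_j|\le A$. Otherwise, Lemma 2.1 applied to $F=p_jV_{j-1}/A$ gives $|V_j|\le Ae\lambda_j^{\ell_j/2}$. Eq. (8) follows by induction on $j$.

*Summation over scales.* For $S=\{i_1<\dots<i_\ell\}$, expand

$$W_1^S=\sum_{\pi}\ \prod_{r=1}^\ell\alpha_{\pi(r)}\,\xi_{\pi(r),i_r},$$

where $\pi$ ranges over the $(J+1)^\ell$ maps from $\{1,\dots,\ell\}$ to $\{1,\dots,J+1\}$. Fix $\pi$ and put $\ell_j=|\pi^{-1}(j)|$. As $S$ varies, the products $\prod_r\xi_{\pi(r),i_r}$ are distinct entries of the tensor in Eq. (8). The contribution of $\pi$ to $\mathbb E'\chi_\ell(W_1)$ therefore has norm at most

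$$e^\ell\prod_{r=1}^\ell\alpha_{\pi(r)}\sqrt{\lambda_{\pi(r)}}=(e\sqrt3)^\ell\le5^\ell.$$

Summing over $\pi$ completes the proof. □

### 4.2. A signed expectation

The next lemma is Krivine's [1979] construction; see also Alon and Naor [2006].

LEMMA 4.2. *There are jointly measurable random signs $\varepsilon(u)$ and $\varepsilon'(v)$, indexed by the unit ball of $\mathbb R^d$, that have mean zero and satisfy $\mathbb E[\varepsilon(u)\varepsilon'(v)]=u\cdot v/2$.*

PROOF. Put $b_j=(\pi/4)^{2j+1}/(2j+1)!$ and

$$U(u)=\bigoplus_{j\ge0}\sqrt{b_j}\,u^{\otimes(2j+1)},\qquad V(v)=\bigoplus_{j\ge0}(-1)^j\sqrt{b_j}\,v^{\otimes(2j+1)}.$$

Then $\langle U(u),V(v)\rangle=\sin(\frac\pi4\,u\cdot v)$, and both squared norms are at most $\sinh(\pi/4)<1$. Pad $U$ and $V$ to unit length using two different extra coordinates. Let $\varepsilon$ and $\varepsilon'$ be the signs of their inner products with a common sequence of independent standard Gaussians. Taking upper limits of the partial sums makes these jointly measurable. Their correlation is $\frac2\pi\arcsin\langle U,V\rangle=u\cdot v/2$. □

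Let $g_1,\dots,g_{2T}\in\mathbb R^d$ and $z_1,\dots,z_{2T}\in\mathbb R^n$ be independent standard Gaussian vectors, with sums $Y=\sum_tg_t$ and $X=\sum_tz_t$. For bounded measurable $F$, define

$$\tilde{\mathbb E}\,F(Y,X)=\mathbb E\Big[F(Y,X)\prod_{t=1}^T\big(1+\kappa\,g_t\cdot\chi(z_t)\big)\Big].\tag{9}$$

The weight in Eq. (9) is integrable but can be negative. Since $g_t$ and $\chi(z_t)$ have mean zero, $\tilde{\mathbb E}$ agrees with $\mathbb E$ on functions of $Y$ alone and on functions of $X$ alone.

LEMMA 4.3. *If $a:\mathbb R^d\to[e^{-T},1]$ and $q:\mathbb R^n\to[e^{-T},1]$ are measurable, then $\tilde{\mathbb E}[a(Y)q(X)]\ge0$. If instead they take values in $[0,1]$, then $\tilde{\mathbb E}[a(Y)q(X)]\ge-3e^{-T}$.*

PROOF. On either space, let $Hf(x)=\mathbb Ef(x+z)$ denote smoothing by a standard Gaussian. Define classes of positive bounded measurable functions by

$$\mathcal F_0=\{H^Tf:\ e^{-T}\le f\le1\},\qquad\mathcal F_{t+1}=\{m\cdot Hf:\ f\in\mathcal F_t,\ \tfrac12\le m\le\tfrac32\},$$

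where $H^T$ is the $T$-th power of $H$. We claim that, for $t<T$, $f\in\mathcal F_t$, $\ell\ge1$, and every $x$,

$$|\mathbb E[f(x+z)\chi_\ell(z)]|\le\Lambda^\ell\,Hf(x).\tag{10}$$

Indeed, unfolding the definition gives $f(x+W_1)=\mathbb E[Z\mid W_1]$, where

$$Z=(H^{t+1}f_0)(x+W_T)\prod_{i=1}^tm_i(x+W_i)$$

for some $f_0$ with values in $[e^{-T},1]$ and some $m_i$ with values in $[\frac12,\frac32]$. So Eq. (10) follows from Lemma 4.1.

Now consider one signed step,

$$(\mathcal LF)(y,x)=\mathbb E\big[F(y+g,x+z)\,(1+\kappa\,g\cdot\chi(z))\big].$$

By Eq. (9), $\tilde{\mathbb E}[a(Y)q(X)]$ is the value at $(0,0)$ of $\mathcal L^T(H^Ta\otimes H^Tq)$. It suffices to show, by downward induction on $t$, that $\mathcal L^{T-t}(f\otimes f')\ge0$ whenever $f$ and $f'$ belong to $\mathcal F_t$ on their respective spaces. This is clear for $t=T$.

For $t<T$, put

$$u(y)=\frac{\mathbb E[f(y+g)\,g]}{\Lambda\,Hf(y)},\qquad v(x)=\frac{\mathbb E[f'(x+z)\,\chi(z)]}{\Lambda^k\,Hf'(x)}.$$

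Both vectors lie in the unit ball by Eq. (10), since $\chi$ is a subvector of $\chi_k$. The choice of $\kappa$ and Lemma 4.2 give the identity

$$\begin{aligned}\mathcal L(f\otimes f')(y,x)&=Hf(y)\,Hf'(x)\,\big(1+\tfrac18\,u(y)\cdot v(x)\big)\\&=\mathbb E\Big[\big(1+\tfrac12\varepsilon(u(y))\big)Hf(y)\cdot\big(1+\tfrac12\varepsilon'(v(x))\big)Hf'(x)\Big].\end{aligned}$$

For each realization of the signs, the two factors in the last line belong to $\mathcal F_{t+1}$. The operator $\mathcal L^{T-t-1}$ integrates against a finite signed measure, so it commutes with this expectation by Fubini's theorem. The induction hypothesis now proves the first assertion.

For the second, let $\eta=e^{-T}\le e^{-2}$ and apply the first assertion to $\eta+(1-\eta)a$ and $\eta+(1-\eta)q$. Since $\tilde{\mathbb E}$ has the ordinary marginals,

$$(1-\eta)^2\,\tilde{\mathbb E}[a(Y)q(X)]\ge-2\eta(1-\eta)-\eta^2\ge-2\eta.$$

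Finally, $2/(1-\eta)^2\le3$. □

Next we show that $\tilde{\mathbb E}$ correlates the objective with the outcome. Let $\sigma=\operatorname{sign}(Y)$ and $\omega=\operatorname{sign}(X)$, taken coordinatewise.

LEMMA 4.4. *For every $S\in\mathcal S$, we have $\tilde{\mathbb E}[\sigma_S\,\omega^S]\ge\beta$, where $\beta=2^{-(k+2)}\kappa\,T^{-(k-1)/2}$.*

PROOF. For independent scalar standard Gaussians $\gamma_t$, put

$$\nu_j=\mathbb E[\operatorname{sign}(\gamma_1+\dots+\gamma_{2T})\,\gamma_1\cdots\gamma_j].$$

Then $\nu_0=0$ and $\nu_1=(\pi T)^{-1/2}$. By symmetry and Bessel's inequality, $\binom{2T}j\nu_j^2\le1$.

Expand the product in Eq. (9). Any term containing a coordinate $g_{t,S'}$ with $S'\ne S$ has expectation zero. Each remaining term factors over one coordinate of $Y$ and $k$ coordinates of $X$. Hence

$$\tilde{\mathbb E}[\sigma_S\,\omega^S]=\sum_{j=1}^T\binom Tj\kappa^j\nu_j^{k+1}.$$

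The first term is at least $2^{-(k+1)}\kappa T^{-(k-1)/2}=2\beta$. For $2\le j\le T$,

$$\binom Tj|\nu_j|^{k+1}\le\binom{2T}j^{-(k-1)/2}\le T^{-(k-1)/2}.$$

The other terms therefore total at most $2\kappa^2T^{-(k-1)/2}\le\beta$ in absolute value. □

### 4.3. Proof of the width bound

PROOF OF THM. 3.3. Replace $K$ by $K\cap[-1,1]^d$. This does not increase $h_K$, keeps every $\chi(\omega)$, and leaves a lift with at most $3s$ inequalities.

For each $\omega$, choose a point of the lift that maps to $\chi(\omega)$, and let $q_j(\omega)\ge0$ be its slack in the $j$-th inequality. For each $\sigma$, let $a_j(\sigma)\ge0$ be optimal dual multipliers for the objective $\theta^0+\sigma$. Linear programming duality gives the factorization of Yannakakis [1991]:

$$h_K(\theta^0+\sigma)-(\theta^0+\sigma)\cdot\chi(\omega)=\sum_ja_j(\sigma)\,q_j(\omega).\tag{11}$$

The left-hand side is at most $4d$, so $(\max a_j)(\max q_j)\le4d$ for every $j$.

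Substitute $\sigma=\operatorname{sign}(Y)$ and $\omega=\operatorname{sign}(X)$, and apply $\tilde{\mathbb E}$ to Eq. (11). By Lemma 4.3 and rescaling, each term on the right contributes at least $-12de^{-T}$. On the left, both marginals are uniform, so $\tilde{\mathbb E}\,h_K=\mathbb E\,h_K$ and $\tilde{\mathbb E}[\theta^0\cdot\chi(\omega)]=0$. With Lemma 4.4, we obtain

$$\mathbb E\,h_K(\theta^0+\sigma)\ge d\,(\beta-36\,s\,e^{-T}).$$

Choose $T_0\ge2$, depending only on $k$, so that $36e^{-T/2}\le\beta/2$ for all $T\ge T_0$. Let $T$ be the smallest power of two that is at least $\max\{2\ln s,T_0\}$. The right-hand side is then at least $d\beta/2$. Since $T=O(\ln s)$ and $\Lambda=O(\ln\ln s)$, this is the claimed bound. □

For $\theta^0=0$, all $k$-sets, and $n^{2k}\le s\le2^n$, the theorem is tight up to its iterated logarithm. Let $K$ be the set of parity prices of the block design in Sec. 2.2. A market that is assigned $d_i$ sets has at most $2^{k\ell}$ outcomes, so it contributes at most $\sqrt{2d_ik\ell\ln2}$ to $\mathbb E\,h_K(\sigma)$. By the Cauchy–Schwarz inequality, the total is $O(\sqrt{b^kd\ell})=O(d/(\ln s)^{(k-1)/2})$.

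## 5. CONSEQUENCES FOR LINEAR PROGRAMMING

Let $k=2$ and let $\mathcal S$ contain all pairs, so that the vectors $\chi(\omega)$ are the vertices of the cut polytope in $\pm1$ coordinates. A *relaxation* is a set containing these vectors. As usual for extended formulations, it may depend on $n$ but not on the objective.

The Sherrington–Kirkpatrick model asks for $\max_\omega g\cdot\chi(\omega)$, where $g$ is standard Gaussian. This maximum is $\Theta(n^{3/2})$ with high probability, and an eigenvalue computation certifies an upper bound of the same order.

COROLLARY 5.1. *Let $n\ge4$ and $s\ge n^2$.*

(1) *If a relaxation $K$ has a lift of size $s$, then with probability at least $1-e^{-n}$,*
$$h_K(g)\ge\frac{cn^2}{\sqrt{\ln s}\,(\ln\ln s)^3}-n^{3/2}.$$
*In particular, certifying an $O(n^{3/2})$ bound with probability $1/2$ requires $\ln s=\Omega(n/\ln^6n)$.*

(2) *Let $n^{-1/2}\le\epsilon\le1/2$. If a relaxation with a lift of size $s$ estimates the maximum cut of every $n$-vertex graph within $\epsilon n^2$, then $\ln s=\Omega(\epsilon^{-2}/\ln^6(1/\epsilon))$.*

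(3) *Let $D$ be the set of real $n\times n$ positive semidefinite matrices with trace one. If a polytope $P\supseteq D$ has a lift of size $s$ and Gaussian width within a constant factor of that of $D$, then $\ln s=\Omega(n/\ln^6n)$.*

*In (1) and (3), the last implied constant also depends on the approximation factor.*

PROOF. By Jensen's inequality, $\mathbb E\,h_K(g)\ge\sqrt{2/\pi}\;\mathbb E\,h_K(\sigma)$, so Thm. 3.3 also bounds Gaussian width.

(1) After intersecting $K$ with $[-1,1]^d$, the function $h_K$ is $\sqrt d$-Lipschitz. By Gaussian concentration, it falls $n^{3/2}$ below its mean with probability at most $e^{-n^3/(2d)}\le e^{-n}$.

(2) Let the edges be the pairs with $\sigma_S=-1$. The relaxed cut value is half the number of edges plus $\frac14h_K(\sigma-\mathbf 1)$. The true maximum cut has expectation at most $d/4+O(n^{3/2})$, by a union bound over cuts. Thm. 3.3 with $\theta^0=-\mathbf 1$ gives $\sqrt{\ln s}\,(\ln\ln s)^3=\Omega(1/\epsilon)$, which implies the claim.

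(3) Since $\omega\omega^\top/n\in D$, the set $K=\{(nX_{uv})_{u<v}:X\in P\}$ is a relaxation. Deleting coordinates does not increase Gaussian width, so the width of $K$ is at most $n$ times that of $P$. The width of $D$ is the expected largest eigenvalue of a symmetric Gaussian matrix, which is $O(\sqrt n)$. Thus $\mathbb E\,h_K(g)=O(n^{3/2})$, and Thm. 3.3 applies. □

For the error in part (2), $O(\epsilon^{-2})$ levels of the Sherali–Adams hierarchy suffice [de la Vega and Kenyon-Mathieu 2007; Yoshida and Zhou 2014]. That hierarchy is therefore optimal among linear relaxations, up to logarithmic factors in the exponent. Part (3) raises the exponent in Fawzi's [2021] width theorem from $n^{1/3}$ to $n/\ln^6n$.

## 6. CONCLUSIONS

For conjunctions of fixed width, we determined the tradeoff between size, liquidity, and worst-case loss of linearly constrained cost functions, up to a power of $\ln\ln s$. Within that factor, the best use of a linear program of size $n^{2k}\le s\le2^n$ is to enlarge the independent markets. For pairs, one semidefinite constraint with a log-determinant regularizer achieves a loss that would otherwise require nearly exponential size.

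The results are asymptotic, and we have not optimized the constants. Thm. 3.2 counts the whole description of a cost function, so it does not bound the number of constraints generated during one run. Thm. 3.1 allows unlimited constraints, but only for entropic markets. Neither theorem covers arbitrary history-dependent pricing rules.

Two questions remain. The first is whether the factor in $\ln\ln s$, which comes entirely from the sum over scales in Lemma 4.1, can be removed. That would make parts (1) and (3) of Cor. 5.1 fully exponential. The second is the corresponding tradeoff for semidefinite lifts when $k\ge3$.

## REFERENCES

ABERNETHY, J., CHEN, Y., AND WORTMAN VAUGHAN, J. 2013. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation 1*, 2.

ALON, N. AND NAOR, A. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing 35*, 4.

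BARAK, B., HOPKINS, S. B., KELNER, J., KOTHARI, P. K., MOITRA, A., AND POTECHIN, A. 2016. A nearly tight sum-of-squares lower bound for the planted clique problem. In *IEEE Symposium on Foundations of Computer Science*.

BRAUN, G., FIORINI, S., POKUTTA, S., AND STEURER, D. 2012. Approximation limits of linear programs (beyond hierarchies). In *IEEE Symposium on Foundations of Computer Science*.

BRAVERMAN, M. AND MOITRA, A. 2013. An information complexity approach to extended formulations. In *ACM Symposium on Theory of Computing*.

BROWN-COHEN, J. AND RAGHAVENDRA, P. 2020. Extended formulation lower bounds for refuting random CSPs. In *ACM-SIAM Symposium on Discrete Algorithms*.

CHAN, S. O., LEE, J. R., RAGHAVENDRA, P., AND STEURER, D. 2013. Approximate constraint satisfaction requires large LP relaxations. In *IEEE Symposium on Foundations of Computer Science*.

CHEN, Y., FORTNOW, L., LAMBERT, N., PENNOCK, D. M., AND WORTMAN, J. 2008. Complexity of combinatorial market makers. In *ACM Conference on Electronic Commerce*.

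CHRISTIANO, P. 2014. Online local learning via semidefinite programming. In *ACM Symposium on Theory of Computing*.

DE LA VEGA, W. F. AND KENYON-MATHIEU, C. 2007. Linear programming relaxations of maxcut. In *ACM-SIAM Symposium on Discrete Algorithms*.

DUDÍK, M., LAHAIE, S., AND PENNOCK, D. M. 2012. A tractable combinatorial market maker using constraint generation. In *ACM Conference on Electronic Commerce*.

DUDÍK, M., LAHAIE, S., PENNOCK, D. M., AND ROTHSCHILD, D. 2013. A combinatorial prediction market for the U.S. elections. In *ACM Conference on Electronic Commerce*.

DUDÍK, M., WANG, X., PENNOCK, D. M., AND ROTHSCHILD, D. M. 2021. Log-time prediction markets for interval securities. In *International Conference on Autonomous Agents and Multiagent Systems*.

FAWZI, H. 2021. On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research 46*, 4.

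FIORINI, S., MASSAR, S., POKUTTA, S., TIWARY, H. R., AND DE WOLF, R. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM 62*, 2.

HANSON, R. 2003. Combinatorial information market design. *Information Systems Frontiers 5*, 1.

HAZAN, E., KALE, S., AND SHALEV-SHWARTZ, S. 2012. Near-optimal algorithms for online matrix prediction. In *Conference on Learning Theory*.

HOSSAIN, P. S., WANG, X., AND YU, F.-Y. 2024. Designing automated market makers for combinatorial securities: A geometric viewpoint. arXiv:2411.08972.

KHANIN, K., KHMELEV, D., AND SOBOLEVSKIĬ, A. 2005. On the velocities of Lagrangian minimizers. *Moscow Mathematical Journal 5*, 1.

KOTHARI, P. K., MEKA, R., AND RAGHAVENDRA, P. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *ACM Symposium on Theory of Computing*.

KRIVINE, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics 31*, 1.

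KROER, C., DUDÍK, M., LAHAIE, S., AND BALAKRISHNAN, S. 2016. Arbitrage-free combinatorial market making via integer programming. In *ACM Conference on Economics and Computation*.

MOSHREFI, N., RANA, R., AND VISWANATH, P. 2026. LOPMM: A low-order parlay market maker. arXiv:2607.18299.

O'DONNELL, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

RANA, R., NADKARNI, V., MOSHREFI, N., AND VISWANATH, P. 2026. ParlayMarket: Automated market making for parlay-style joint contracts. arXiv:2603.22596.

YANNAKAKIS, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences 43*, 3.

YOSHIDA, Y. AND ZHOU, Y. 2014. Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. In *Innovations in Theoretical Computer Science*.
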